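# Why Adam's Magnitude Lag Follows from a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam divides one exponential memory by the square root of another. Fernández-Hernández et al. (2026) showed that, in continuous time, this quotient is the sign of the gradient plus a lag proportional to the gap between the two memory times, up to transition, curvature, and quadratically bounded nonlinear terms. Their proof uses two integrations by parts, a quantitative lower bound on the second moment, and Taylor's theorem in two variables. We show that all three can be dropped. The full theorem follows from the identity $(1+h)(1-h)=1-h^2$, applied once to the memories and once to the denominator. The shorter argument also gives the nonlinear term in closed form and replaces an unspecified constant by $4(1+|R|)$, where $R$ is the normalized update. For tied memories started from zero, this is at most $8$.

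## 1 Introduction

Adam (Kingma and Ba, 2015) averages gradients with a parameter $\beta_1$ and squared gradients with a parameter $\beta_2$. Orvieto and Gower (2025) found that setting $\beta_1=\beta_2$ costs little in language-model training. Fernández-Hernández et al. (2026) then isolated a dynamical feature of this choice: Adam's update contains the term $\operatorname{sign}(g)(\tau_2-\tau_1)\,d\log|g|/dt$, which disappears when the memory times $\tau_1$ and $\tau_2$ agree.

The substance of their result lies in its description of the remainder. We therefore prove the detailed version, their Theorem A.3, which makes their Theorem 3.2 precise. We also prove the moment formulas and bounds on which it rests.

The starting observation is that filtering and normalizing both amount to solving an equation $(1+h)x=y$. For a memory, $h$ is the operator $\tau\,d/dt$. For the normalization, $h$ is the relative error of the denominator. In both cases $1-h$ is an approximate inverse of $1+h$, and its error is known exactly:

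$$
(1+h)(1-h)=1-h^2. \tag{1}
$$

This paper makes two contributions:

- We derive the decomposition from (1), under the original hypotheses and with the original transition and curvature terms. The complete proof is in Appendix A and relies on no cited result.
- We obtain a closed form and an explicit pointwise bound for the nonlinear term. The same algebra applies to the discrete recurrences.

## 2 Related Work

Differential equations for Adam have been studied by Belotto da Silva and Gazeau (2020) and Ma et al. (2022), among others. Cattaneo et al. (2024) use backward error analysis to derive a correction to the sign flow. When the stabilization constant is negligible, its coefficient is proportional to $\frac{1+\beta_1}{1-\beta_1}-\frac{1+\beta_2}{1-\beta_2}$, so it too vanishes for tied memories. Their theorem approximates parameter trajectories at small step sizes, whereas the theorem considered here is an identity along a given gradient trajectory.

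A second group of papers rewrites the update algebraically. Balles and Hennig (2018) separate a sign from a variance-dependent factor, Orvieto and Gower (2025) make the variance interpretation exact for tied memories, and Zhou et al. (2026) derive a recursion for the resulting ratio. These representations compare the two moments with each other. The lag appears when each moment is compared with the current gradient.

The closest work is Fernández-Hernández et al. (2026), to whom the decomposition and its interpretation are due. Theirs is the only earlier proof we know. It expands a convolution by integrating by parts twice (their Lemma A.1) and specializes the result to each moment (Proposition A.2). It then bounds $v/g^2$ away from zero on compact sets, in order to control the Taylor remainder of $(1+x)/\sqrt{1+y}$ (Theorem A.3). We keep the order of moments first and quotient second, which the statement itself dictates, and replace the argument at both stages.

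The tools we use are classical. Identity (1) underlies the two-term Neumann series with remainder, and subtracting an approximate solution to study its error is standard in singular perturbation theory (Kokotović et al., 1986). Our contribution is the observation that they suffice for the whole theorem.

## 3 Magnitude Lag Through a Difference of Squares

This section fixes the setting and states the decomposition, first for the moments and then for the update.

### 3.1 The Adam Flow

The moment equations act separately on each coordinate, so we fix one coordinate and omit its index. Let $I=[t_0,t_1]$, and let $g\in C^2(I)$ have no zeros. Given $\tau_1,\tau_2>0$, let $m$ and $v$ solve

$$
\tau_1m'=-m+g,\qquad \tau_2v'=-v+g^2 \tag{2}
$$

on $I$, with arbitrary initial values. At time step $\Delta t$, the memory times correspond to $\beta_p=e^{-\Delta t/\tau_p}$. The sign, the logarithmic magnitude drift, and the normalized update are

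$$
S=\operatorname{sign}(g),\qquad \delta=\frac{g'}{g},\qquad R=\frac{m}{\sqrt v}\quad(\text{where }v>0).
$$

Let $\Lambda$ and $\Lambda'$ be upper bounds for $|\delta|$ and $|\delta'|$ on $I$. They may be taken as suprema over all coordinates.

### 3.2 Decomposition of the Moments and the Update

Write $x_1=m$ and $x_2=v$. Both equations in (2) then take the form

$$
\Bigl(1+\tau_p\frac{d}{dt}\Bigr)x_p=g^p,\qquad p\in\{1,2\},
$$

with memory kernel $K_p(t,s)=\tau_p^{-1}e^{-(t-s)/\tau_p}$. The first use of (1), with $h=\tau_p\,d/dt$, gives the moment decomposition.

**Proposition 3.1.** *For $p\in\{1,2\}$, on all of $I$,*

$$
x_p=g^p(1-p\tau_p\delta)+T_p+C_p,
$$

*where the transition and curvature terms are*

$$
\begin{aligned}
T_p(t)&=\bigl[x_p-g^p(1-p\tau_p\delta)\bigr](t_0)\;e^{-(t-t_0)/\tau_p},\\
C_p(t)&=\tau_p^2\int_{t_0}^tK_p(t,s)\,g(s)^p\bigl(p^2\delta(s)^2+p\delta'(s)\bigr)\,ds.
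\end{aligned}
$$

*Moreover, $|C_p|\le p^2\bigl(\sup_I|g|^p\bigr)\tau_p^2(\Lambda^2+\Lambda')$.*

The proof is in Appendix A.1. To pass to the update, set

$$
q_p=\frac{T_p+C_p}{g^p},\qquad \tau_*=\max\{\tau_1,\tau_2\},\qquad D=\tau_*|\delta|+|q_1|+|q_2|.
$$

Where $v>0$, denote the relative errors of the numerator and the denominator by

$$
a=\frac mg-1,\qquad b=\frac{\sqrt v}{|g|}-1.
$$

The second use of (1), with $h=b$, gives the main theorem.

**Theorem 3.2.** *At every $t\in I$ with $v(t)>0$,*

$$
R=S\bigl(1+(\tau_2-\tau_1)\delta\bigr)+E_R,\qquad E_R=S\bigl(q_1-\tfrac12q_2+N\bigr), \tag{3}
$$

*where*

$$
N=\bigl(SR+\tfrac12\bigr)b^2-ab,\qquad |N|\le4(1+|R|)D^2. \tag{4}
$$

*If $v(t_0)\ge0$, then $v>0$ on $(t_0,t_1]$. In that case, for every compact interval $J\subset(t_0,t_1]$, the constant $C_{R,J}=4(1+\max_J|R|)$ is finite, and on $J$*

$$
|N|\le C_{R,J}D^2,\qquad |E_R|\le|q_1|+\tfrac12|q_2|+C_{R,J}D^2. \tag{5}
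$$

The proof is in Appendix A.2.

**Remark 3.3.** The terms $T_p,C_p,q_p$ for $p=1,2$ are exactly those carrying the subscripts $m,v$ in Fernández-Hernández et al. (2026), and $N$ is their $N_R$. Thus (3) and (5), read in each coordinate, are their Theorem A.3. Their constant also depends on the trajectory and on $J$, but is left unspecified. Statement (4) is additional.

**Tied memories.** The lag $S(\tau_2-\tau_1)\delta$ is identically zero if $\tau_1=\tau_2$. Otherwise it is nonzero for $g(t)=e^t$. It therefore vanishes for all admissible gradients precisely when $\beta_1=\beta_2$.

## 4 Consequences of the Explicit Remainder

We record two by-products of the argument. Neither is used in the proof of Theorem 3.2.

### 4.1 A Constant Independent of the Trajectory

Suppose that $\tau_1<2\tau_2$, and that both moments start from zero at a time $t_{\mathrm{in}}\le t_0$ and then follow (2). Before $t_0$, the gradient need only be continuous. The Cauchy–Schwarz inequality gives

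$$
m(t)^2=\Bigl(\int_{t_{\mathrm{in}}}^tK_1(t,s)g(s)\,ds\Bigr)^2
\le v(t)\int_{-\infty}^t\frac{K_1(t,s)^2}{K_2(t,s)}\,ds
=\frac{\tau_2^2\,v(t)}{\tau_1(2\tau_2-\tau_1)}.
$$

This bound on the update is known; see Gronich and Vardi (2026, Lemma B.4). Inserting it into (4) yields

$$
|N|\le4\Bigl(1+\frac{\tau_2}{\sqrt{\tau_1(2\tau_2-\tau_1)}}\Bigr)D^2\qquad\text{on }(t_0,t_1].
$$

The constant depends on neither $g$ nor $J$. For tied memories the bound reads $|N|\le8D^2$.

For arbitrary initial values, the growth of the constant with $|R|$ is unavoidable. Take $g\equiv1$, $m(t_0)=1$, and $v(t_0)=0$. Then

$$
D=e^{-(t-t_0)/\tau_2},\qquad R=(1-D)^{-1/2},\qquad N=R-1-\tfrac12D.
$$

As $t\downarrow t_0$, we have $R\to\infty$ and $N/\bigl((1+R)D^2\bigr)\to1$. Hence (4) is sharp up to the factor $4$.

### 4.2 The Discrete Recurrences

Consider $x_{p,k}=\beta_px_{p,k-1}+(1-\beta_p)g_k^p$ for $k\ge1$. With $\ell_p=\beta_p/(1-\beta_p)$ and the backward difference $\partial y_k=y_k-y_{k-1}$, this is $(1+\ell_p\partial)x_p=g^p$. By (1), the residual $r_p=x_p-(1-\ell_p\partial)g^p$ satisfies

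$$
r_{p,k}=\beta_pr_{p,k-1}+(1-\beta_p)\,\ell_p^2\,\partial^2(g^p)_k,\qquad k\ge2.
$$

It is again a decaying initial value plus an averaged curvature.

At a step $k\ge1$ with $g_k\ne0$ and $v_k>0$, put $\delta=\partial g_k/g_k$, so that $\partial(g^2)_k=g_k^2(2\delta-\delta^2)$. Define

$$
q_1=\frac{r_{1,k}}{g_k},\qquad q_2=\frac{r_{2,k}}{g_k^2}+\ell_2\delta^2.
$$

Then $a=-\ell_1\delta+q_1$ and $b(2+b)=-2\ell_2\delta+q_2$. These two relations are the only input to Step 1 of Appendix A.2. Consequently, (3) and (4) hold exactly for the discrete update, with $\ell_p$ in place of $\tau_p$. This lag uses the one-step drift, and so differs from the full-history diagnostic measured by Fernández-Hernández et al. (2026).

## 5 Conclusions

The magnitude-lag decomposition of Adam follows from one identity used twice. Applied to the memories, it produces the transition and curvature terms. Applied to the denominator, it produces the nonlinear term as an explicit expression that can be bounded directly.

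## AI Use Statement

This paper, including its proofs, was written by an AI system. No claim in it depends on numerical or symbolic software.

## Appendix A: Proofs for the Adam Flow

### A.1 The Moments $m(t)$ and $v(t)$

*Proof of Proposition 3.1.* Let $h=\tau_p\,d/dt$. Since $(g^p)'=p\delta g^p$, the quantity to be identified is the $C^1$ function

$$
r=x_p-g^p(1-p\tau_p\delta)=x_p-(1-h)g^p.
$$

By $(1+h)x_p=g^p$ and (1),

$$
\tau_pr'+r=g^p-(1-h^2)g^p=\tau_p^2(g^p)''=\tau_p^2\,g^p(p^2\delta^2+p\delta').
$$

Multiplying by $\tau_p^{-1}e^{t/\tau_p}$ and integrating from $t_0$ gives $r=T_p+C_p$. The bound on $C_p$ holds because $K_p\ge0$, $\int_{t_0}^tK_p(t,s)\,ds\le1$, and $p\le p^2$. $\square$

### A.2 The Normalized Update $R(t)$

*Proof of Theorem 3.2.*

*Step 1: the identity and its bound.* Fix a time with $v>0$. Dividing the decomposition in Proposition 3.1 by $g^p$ gives

$$
a=-\tau_1\delta+q_1,\qquad b(2+b)=\frac{v}{g^2}-1=-2\tau_2\delta+q_2. \tag{6}
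$$

By definition, $(1+b)\,SR=1+a$. Multiplying by $1-b$ and using (1), we obtain

$$
SR=(1-b)(1+a)+SR\,b^2
=1+\Bigl[a-\tfrac12b(2+b)\Bigr]+\Bigl[\bigl(SR+\tfrac12\bigr)b^2-ab\Bigr].
$$

By (6), the first bracket equals $(\tau_2-\tau_1)\delta+q_1-\tfrac12q_2$. The second bracket is $N$. Multiplying by $S$ proves (3).

Since $2+b>1$, (6) also gives $|a|\le D$ and $|b|\le2D$. Therefore

$$
|N|\le4\bigl(|R|+\tfrac12\bigr)D^2+2D^2=4(1+|R|)D^2,
$$

which is (4).

*Step 2: the domain.* The function $e^{t/\tau_2}v(t)$ has derivative $e^{t/\tau_2}g(t)^2/\tau_2>0$. Hence $v(t_0)\ge0$ implies $v>0$ on $(t_0,t_1]$. The update $R$ is continuous there, so it is bounded on $J$, and (5) follows from (3) and (4). $\square$
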